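# ROTATION SYMMETRY AND TEMPORAL RESOLUTION: THE PRICE OF AN INTERVAL IN TRAINED SURVIVAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep survival models that predict over $K$ time intervals often deteriorate as $K$ grows. Existing theory attributes this to the size of the model class and assumes a fixed representation. It does not say whether learning the representation and regularising the head can remove the effect, or why N-MTLR is stable when DeepHit, which has the same model class, is not. We show that symmetry governs both questions. Weight decay is invariant under rotations of the interval outputs, so a stationary network must fit the noise in every direction that rotates the truth. For Nnet-survival, PC-Hazard and DeepHit, we prove that every bounded stationary fit has excess test loss at least $(1-o(1))KM/(2n)$. Here $n$ is the sample size and $M$ counts the truth's temporal modes above the noise level. The bound holds at each individual truth, under covariate-dependent censoring, for any amount of weight decay and any learned encoder below a memorisation threshold. Its constant is exact. The cumulative sum in N-MTLR breaks the symmetry. For cumulative heads we prove a risk bound that does not involve $K$, and that gives the minimax rate on every sufficiently fine grid. Symmetric heads can miss this rate by a power of $n$, even at their best $K$.

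## 1 INTRODUCTION

Many deep survival models divide follow-up into $K$ intervals and attach one output per interval to a learned representation. Their accuracy can depend strongly on $K$ (Kvamme & Borgan, 2021; Sloma et al., 2021). Anonymous (2027), which we call the source paper, asks what mechanism is responsible. For a fixed $d$-dimensional representation, it answers by counting parameters. An unrestricted head pays estimation error of order $Kd/n$, and restricting covariate effects to a few temporal modes lowers that cost.

This leaves two gaps. First, practical networks learn their representation and are regularised, so a parameter count gives only an upper bound. The source paper leaves joint training open, and its lower bound for unrestricted heads assumes that regularisation fails to control their effective dimension.

Second, its experiments contain a contrast that no parameter count can produce. Restricting temporal modes lowers test loss for Nnet-survival, PC-Hazard and DeepHit in all 18 dataset–head comparisons, but has almost no effect on N-MTLR. Yet N-MTLR and DeepHit have the same model class and the same likelihood.

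We trace both gaps to one mechanism. Rotating the $K$ outputs of a network changes neither its encoder nor the norm of its last layer. Weight decay therefore cannot distinguish a temporal profile from a noisy rotated copy of it. If the truth has $M$ linearly independent temporal modes, there are about $KM$ such directions, and a stationary network fits the sampling noise in all of them. This yields

$$
\text{excess test loss}\ \ge\ \text{grid approximation}+(1-o(1))\,\frac{KM}{2n}.
$$

The bound holds however smooth the truth is. N-MTLR applies weight decay to differences between neighbouring logits. Its penalty is therefore a roughness penalty, and refining the grid need not cost anything.

We make four contributions:

- We prove that every stationary point of a standard head is $K$-sensitive on the training covariates, with no assumption on the network. We locate, up to logarithms, the encoder capacity below which this transfers to test loss.
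- We identify the exact price of an interval, $M/(2n)$, for learned encoders and arbitrary weight decay. This is the main result.
- For DeepHit without early censoring, we extend the lower bound to every label-symmetric training algorithm, including Adam with dropout and early stopping.
- We prove a $K$-free risk bound for cumulative heads, and show that tuning $K$ does not close their advantage.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Interval outputs under a common loss form

Let $T$ be an event time with a conditional density, and let $T^c$ be a censoring time with $T\perp T^c\mid X$. We observe $n$ independent copies of $O=(X,Y,\Delta)$, where $Y=\min(T,T^c,1)$ and $\Delta=\mathbf 1\{T\le\min(T^c,1)\}$. We write $P_n$ for the sample average and $P$ for expectation over a fresh observation. *No early censoring* means $T^c\ge1$.

Let $I_j=((j-1)/K,j/K]$, let $J$ index the interval containing $Y$, and let $R_j$ be the fraction of $I_j$ lying before $Y$. We write the logits as $\xi_j-\log K$, so that $\xi$ has order one, and put $z_j=e^{\xi_j}/K$. Up to additive constants, four standard losses then share the form

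$$
\ell(\xi;O)=-\Delta\,\xi_J+\psi(z;O).\tag{1}
$$

| Head | Prediction on $I_j$ | $\psi(z;O)$ |
|---|---|---|
| Log-hazard (source paper) | hazard $Kz_j$ | $\sum_jR_jz_j$ |
| PC-Hazard (Kvamme & Borgan, 2021) | hazard $K\log(1+z_j)$ | $\sum_jR_j\log(1+z_j)+\Delta\log\frac{z_J}{\log(1+z_J)}$ |
| Nnet-survival (Gensheimer & Narasimhan, 2019) | discrete hazard $\frac{z_j}{1+z_j}$ | $\sum_j\tilde R_j\log(1+z_j)$ |
| PMF (DeepHit without its ranking loss; Lee et al., 2018) | mass $\frac{z_j}{1+\sum_kz_k}$ | $\log(1+\sum_jz_j)-(1-\Delta)\log\{1+\sum_j(1-R_j)z_j\}$ |

Here $\tilde R_j\in\{0,1\}$ is any fixed rounding of $R_j$ with $\tilde R_J=1$ when $\Delta=1$. In continuous time, PMF predictions have constant density within intervals and Nnet-survival predictions have constant hazard.

Let $F(x)\in\mathbb R^K$ minimise the expected loss given $X=x$. The excess test loss beyond grid approximation is

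$$
\mathcal E_K(\xi)=P\ell(\xi)-P\ell(F).
$$

Let $P_\xi$ be the law of $O$ when the event distribution is replaced by the prediction $\xi$. Write $h^2(\xi)=1-\int\sqrt{dP\,dP_\xi}$ for the squared Hellinger error.

On $\mathbb R^K$ we use the inner product $\langle u,v\rangle=K^{-1}u^\top v$, its norm $|v|$, the norm $|v|_1=K^{-1}\sum_j|v_j|$ and the maximum norm $|v|_\infty$. The unnormalised Euclidean norm is $\|\cdot\|_2$.

### 2.2 Temporal resolution and symmetry

The source paper is the closest earlier work. For a fixed representation, with baseline smoothness $r\le1$ and effect smoothness $s\ge r$, it derives the minimax rate $n^{-2r/(2r+1)}+(d/n)^{2s/(2s+1)}$. In a Gaussian benchmark, it shows that heads whose effective dimension grows like $K$ are limited to $(d/n)^{2r/(2r+1)}$.

MTLR is due to Yu et al. (2011), and N-MTLR to Fotso (2018). Jin (2015) observed that MTLR's ridge penalty already smooths over time, and Kuan (2023) compared discrete-time parameterisations empirically. We know of no earlier risk bound for MTLR that is uniform in $K$.

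Lower bounds from rotations of the *inputs* go back to Ng (2004); see also Warmuth et al. (2024). Lower bounds from permutations of labels belong to compound decision theory (Robbins, 1951; Orlitsky & Suresh, 2015), and Theorem 5 applies that idea. These arguments move the truth by a symmetry of the whole experiment. Rotations of survival outputs have no such interpretation, because they preserve neither the data space nor the likelihood.

We instead use a symmetry of the penalty alone. The resulting identity is of the Noether type studied by Kunin et al. (2021) and Ziyin (2024). Our contribution is to turn it into a sharp lower bound on test loss. A cost proportional to rank per task is familiar from worst-case multi-task theory (Tripuraneni et al., 2021). There the tasks are unrelated given the representation. Here they vary smoothly, and other estimators avoid the cost.

Our upper bound uses the information inequalities of Barron & Cover (1991) and Zhang (2006), with a Gaussian log-determinant calculation as in Seeger et al. (2008).

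## 3 THE PLAIN AND CUMULATIVE MODEL FAMILIES

A *plain head* predicts

$$
\xi(x)=g(x)\mathbf 1+W\phi(x).\tag{2}
$$

The encoder $\phi$ has any width and may include a constant coordinate to supply intercepts. The shared output $g$ absorbs the offset $\log K$, DeepHit's tail logit, or a proportional-hazards skip connection.

Call $\xi$ a *stationary fit* if

$$
\nabla_W\{P_n\ell(\xi)+\Omega(W^\top W)\}=0
$$

for some differentiable $\Omega$. This covers no penalty, ordinary weight decay, and a different decay for each feature. The functions $g$, $\phi$ and $\Omega$ may depend on the data in any way. In particular, every critical point of joint training with weight decay is a stationary fit.

Let $\rho(\xi)=-K\nabla\ell(\xi(X);O)\in\mathbb R^K$ be the score vector.

**Proposition 1** (Rotation identity)**.** *For every stationary fit and every skew-symmetric $A\in\mathbb R^{K\times K}$ with $A\mathbf 1=0$,*

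$$
P_n\langle\rho(\xi),A\xi\rangle=0.\tag{3}
$$

*Proof.* See Appendix C.1.

Identity (3) involves only the predictions. The encoder and the strength of the penalty do not appear in it.

To pass from training covariates to new ones, we need a capacity condition on a *single* output. Let $\mathcal G$ be a nonrandom class of real functions bounded by $H$. We say it has *capacity* $V\ge\log n$ if, on any $2n$ points, it has an empirical $L_1$ cover of radius $V/n$ with at most $e^V$ elements. A fit is *admissible* if each $\xi_j$ belongs to $\mathcal G$.

Up to logarithms, $V$ is at most the number of weights in a one-output ReLU network of fixed depth (Bartlett et al., 2019). Under the norm bounds of Bartlett et al. (2017), it is at most of order $n^{2/3}$, with only logarithmic dependence on width.

A *cumulative head* predicts

$$
\xi_j(x)=\sum_{l\ge j}\{\alpha_l+w_l^\top\phi(x)\},\qquad \phi(x)\in\mathbb R^d.\tag{4}
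$$

With the PMF loss, this is N-MTLR with its last bias centred at $-\log K$. It represents the same functions as a plain head with intercepts and constant $g$. For positive integers $q_0$ and $q$, we give it the penalty

$$
\Omega_{q_0,q}=\frac1{q_0^{2}}\Big\{K\sum_{l<K}\alpha_l^2+\alpha_K^2\Big\}+\frac1{q^{2}}\Big\{K\sum_{l<K}\|w_l\|_2^2+\|w_K\|_2^2\Big\}.\tag{5}
$$

This is ordinary weight decay, except that the last row is decayed $K$ times less.

## 4 STATISTICAL GEOMETRY

We first prove lower bounds for plain heads, then an upper bound for cumulative heads, and finally compare their best rates. Theorems 2 and 4 cover all four losses. They assume the two conditions of Appendix B: the observed event density is bounded above and below, and $F$ is bounded.

### 4.1 Sensitivity of every stationary network

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the map $u\mapsto\langle u,F(\cdot)\rangle$ from $\mathbf 1^\perp$ to $L_2(P)$. They measure how the truth varies over time. Define the mean relative error

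$$
\operatorname{err}(x)=\frac1K\sum_j\big(e^{|\xi_j(x)-F_j(x)|}-1\big).
$$

**Theorem 2** (Universal sensitivity)**.** *Let $n,K\to\infty$, with $\sigma_1$ bounded away from zero. There is $c>0$ such that the following hold with probability tending to one.*

1. *Every stationary fit, with any encoder, has $P_n\operatorname{err}^2\ge c\min(1,K/n)$.*
2. *If $V=o(\min\{n,\sqrt{nK}\})$, every admissible stationary fit has $\mathcal E_K(\xi)\ge c\min(1,K/n)$.*

*Proof.* See Appendix C.2.

A bounded network can escape the second conclusion only by behaving differently on its training points. The next result shows that the capacity needed to do so is $\sqrt{nK}$, up to logarithms.

**Proposition 3** (Memorisation threshold)**.** *Let $K\to\infty$ with $K\log n=o(n)$. For the log-hazard loss, there are a truth with $\sigma_1$ bounded away from zero and a class of capacity $O(\sqrt{nK}\log^{3/2}n)$ for which, with probability tending to one, some admissible stationary fit has $\mathcal E_K=0$.*

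*Proof.* See Appendix C.3.

### 4.2 The exact price of an interval

Say that the truth has *$M$ active modes at level $\sigma$* if

$$
F(x)=F_0(x)\mathbf 1+\sum_{m=1}^Ms_mf_m(x)\,u_m+F_\perp(x),\qquad s_m\ge\sigma.\tag{6}
$$

Here $\mathbf 1,u_1,\dots,u_M$ are orthonormal, $F_\perp(x)$ is orthogonal to all of them, and $f_1,\dots,f_M$ are orthonormal in $L_2(P)$. We also require, for a fixed constant $B$ and all $j$ and $x$,

$$
\sum_mu_{mj}^2\le BM,\qquad\sum_mf_m(x)^2\le BM,\qquad|F_\perp(x)|^2\le BM\sigma^2.\tag{7}
$$

If $M$ is fixed and $\sigma_M$ is bounded away from zero, the singular value decomposition gives (6), and (7) follows from the boundedness of $F$. Condition (7) is there to allow growing numbers of weak modes.

**Theorem 4** (Exact price of an interval)**.** *Suppose that the truth has $M\ge1$ active modes at level $\sigma$, and that*

$$
M=o(K),\qquad KM^2\log^3n=o(n),\qquad(K\log n+V)\sqrt{\log n}=o\big(\sigma\sqrt{nK}\big).\tag{8}
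$$

*Then, for every $\epsilon>0$, with probability tending to one, all admissible stationary fits satisfy*

$$
\mathcal E_K(\xi)\ge(1-\epsilon)\frac{KM}{2n}.\tag{9}
$$

*Proof.* See Appendix C.4.

When $V\le K$, the last condition in (8) says that the modes exceed the noise level $\sqrt{K/n}$ by a logarithmic factor. When $\sigma$ is constant, it allows capacity almost up to the memorisation threshold.

The constant cannot be improved. Take a piecewise-constant hazard with $F_\perp=0$, and give an unpenalised log-hazard head the oracle functions $g=F_0$ and $\phi=(f_m)_{m\le M}$. This is a correctly specified likelihood with $KM$ parameters. For fixed $K$, $2n\mathcal E_K$ converges in law to $\chi^2_{KM}$, so (9) is attained when $K$ grows slowly.

Thus, on the active modes, no combination of representation learning and weight decay improves to first order on using the right representation with no regularisation at all.

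### 4.3 Sensitivity beyond stationarity

With no early censoring, DeepHit sees each outcome as a label in $\{1,\dots,K+1\}$. Call a learner *label-symmetric* if permuting the labels $1,\dots,K$ in its data permutes its predictions, in distribution.

Gradient methods on the PMF loss, including Adam, are label-symmetric when the output rows are initialised exchangeably. Dropout, weight decay and ensembling preserve this property. So does tuning or early stopping by held-out PMF loss, with the held-out data counted in $n$.

**Theorem 5** (Sensitivity of every symmetric learner)**.** *Assume no early censoring. Let the true density $p_0(t\mid x)$ be bounded above and away from zero on $[0,1]$. Suppose that $t\mapsto p_0(t\mid\cdot)\in L_2(P)$ is continuously differentiable and not constant. There are $c,K_0>0$ such that, for all $n$ and all $K\ge K_0$, every label-symmetric learner has*

$$
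\mathbb E\,h^2\ge c\min(1,K/n).
$$

*Proof.* See Appendix C.5.

### 4.4 Resolution-free cumulative heads

In this subsection the loss is log-hazard or PMF. Let $\Phi$ be a finite class of encoders with $\|\phi(x)\|_2^2\le d$, such as a layer-normalised architecture with finite-precision weights. Let $\ell_0$ be the censored negative log-likelihood of the truth.

**Theorem 6** (Resolution-free risk bound)**.** *Fix any $K$, any event distribution and any conditionally independent censoring. With probability at least $1-\delta$, all cumulative heads with $\phi\in\Phi$ and all integers $q_0,q\ge1$ satisfy*

$$
h^2(\xi)\le P_n\ell(\xi)+\Omega_{q_0,q}-P_n\ell_0+\frac{11(q_0+qd)+2\log(|\Phi|/\delta)}n.\tag{10}
$$

*Proof.* See Appendix C.6.

The bound needs neither bounded predictions nor stationarity. Its proof compares (5) with a penalty that is diagonal in the source paper's discrete cosine basis. In effect, a cumulative head with weight decay $\lambda$ smoothly retains $q=\sqrt{K/\lambda}$ of those modes.

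To obtain rates, let $\eta_0(t,x)$ be the true log-hazard for the hazard losses. For the PMF loss, let it be $\log\{p_0(t\mid x)/\Pr(T>1\mid x)\}$. The class $\mathcal C(r,s)$ contains the distributions with $\eta_0=a(t)+b(t)^\top\phi_0(x)$, where $\phi_0\in\Phi$, $P\phi_0\phi_0^\top\preceq I$, and

$$
\sup|a|+\sup|b^\top\phi_0|\le H_0,\qquad\sum_{m\ge0}(1+m)^{2r}a_m^2+\sum_{m\ge0}(1+m)^{2s}\|b_m\|_2^2\le R^2.
$$

Here $a_m$ and $b_m$ are coefficients in the basis $\varphi_0=1$, $\varphi_m(t)=\sqrt2\cos(\pi mt)$.

**Corollary 7** (Optimal rate on every fine grid)**.** *Let $r,s\in(0,1]$ and $d\le n$. Let $\hat\xi$ minimise $P_n\ell+\Omega_{q_0,q}+11(q_0+qd)/n$ over the head, the encoder and $(q_0,q)$. For every $K\ge\max\{n^{1/(2r+1)},(n/d)^{1/(2s+1)}\}$,*

$$
\sup_{\mathcal C(r,s)}\mathbb E\,h^2(\hat\xi)\le C\Big\{n^{-\frac{2r}{2r+1}}+(d/n)^{\frac{2s}{2s+1}}+\frac{\log|\Phi|}n\Big\},\tag{11}
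$$

*where $C$ depends only on $H_0$ and $R$. If $\phi_0$ is known and the loss is convex, suitably scaled and stopped gradient flow on the unpenalised loss also attains (11).*

*Proof.* See Appendix C.7.

The log-hazard loss is always convex, and the PMF loss is convex with no early censoring. For a known representation, (11) is the source paper's minimax rate, now attained without selecting $K$.

Theorem 5 and Corollary 7 separate two methods with identical model classes and likelihoods. At $K=n$, on the same smooth truth, N-MTLR attains (11) while every label-symmetric training of DeepHit is inconsistent.

### 4.5 Forced coupling under learned representations

We finally ask whether tuning $K$ rescues a plain head. Put $\beta=2s/(2s+1)$ and

$$
\mathcal R_n=\min\Big\{(d/n)^{\frac{2r}{2r+1}},\ n^{-\frac{2r\beta}{2r+\beta}}\Big\}.
$$

**Corollary 8** (Best rate of a plain head)**.** *Consider $\mathcal C(r,s)$ with $\phi_0(x)=x$, $0<r\le s\le1$ and $s>1/2$. Suppose that $d\ge2$ and $\max(d,V)\le n^{\beta/(2r+\beta)}$. Fix any of the four losses, any sequence $K=K_n$ and any $\epsilon>0$. There are truths in the class under which, with probability tending to one, every admissible stationary fit has*

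$$
h^2\ge c\,n^{-\epsilon}\mathcal R_n.
$$

*Conversely, for the log-hazard and PMF losses, a plain head with weight decay, a suitable $K$ and a jointly fitted linear encoder has $\mathbb Eh^2\le C\mathcal R_n\log n$ throughout the class.*

*Proof.* See Appendix C.8.

For example, take $r=1/2$, $s=1$ and $d=n^{1/4}$. The source paper's fixed-representation benchmark is $n^{-3/8}$. Learning the representation improves the plain head's rate to $n^{-2/5}$, and no further. A cumulative head attains $n^{-1/2}$ for every $K\ge\sqrt n$.

## 5 CONCLUSION

In a trained survival network, sensitivity to the number of intervals depends on the coordinates in which the head is regularised. With a plain head and weight decay, each interval costs at least $M/(2n)$, where $M$ is a property of the truth. A cumulative sum leaves the model class unchanged and removes this cost. The grid can then be made as fine as computation allows, with weight decay controlling temporal flexibility.

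## A DISCUSSION, SCOPE, AND LIMITATIONS

The test-loss lower bounds in Theorems 2 and 4 and Corollary 8 concern bounded fits, as does the source paper's theory. Theorem 2(1), Theorem 5 and the upper bounds do not require the fit to be bounded. We do not prove that the estimator in the converse part of Corollary 8 stays bounded.

Theorems 2 and 4 are asymptotic and concern stationary heads. For early stopping, our lower bound covers only the PMF loss with no early censoring. The results therefore explain the source paper's experiments qualitatively and do not predict its numbers.

Corollary 7 treats smoothness up to one. When the encoder is learned, it assumes global minimisation, although (10) holds for the output of any optimiser. All results concern the event-time distribution. We claim no lower bound for the Brier score or the C-index.

## B THEORETICAL SETUP AND REGULARITY CONDITIONS

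Theorems 2 and 4 and the two lemmas below assume the following, uniformly in $n$, $K$, $j$ and $x$.

1. The quantity $\mu_j(x)=K\Pr(\Delta=1,J=j\mid X=x)$ lies in $[\underline\mu,\overline\mu]\subset(0,\infty)$.
2. The minimiser $F(x)$ exists and satisfies $|F(x)|_\infty\le H$.

Constants $c$ and $C$ may depend on $\underline\mu$, $\overline\mu$, $H$, $B$ and any assumed lower bound on $\sigma_1$. Suprema are assumed measurable.

Write $D=\xi-F$, $\rho_0=\rho(F)$ and $(u\otimes v)w=u\langle v,w\rangle$. For vector-valued functions, put $\|v\|^2=P|v|^2$ and $\|v\|_\infty=\sup_x|v(x)|_\infty$.

Let $\Psi(\xi)=\psi(e^\xi/K;O)$. Let $\Psi'$ and $\Psi''$ be its gradient and Hessian with respect to $\langle\cdot,\cdot\rangle$. Then $\rho(\xi)=K\Delta e_J-\Psi'(\xi)$, where $e_J$ is a coordinate vector.

**Lemma 9** (Loss calculus)**.** *The following hold for each of the four losses.*

*(a) For every $\xi$, $|\rho(\xi)-\rho_0|_1\le C\operatorname{err}$.*

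*(b) If $|\xi|_\infty\le H+1$, then $\Psi''(\xi)$ is bounded as an operator for both $|\cdot|$ and $|\cdot|_\infty$, and $|\Psi'''(\xi)[u,v,w]|\le C|u|_\infty|v||w|$.*

*(c) We have $|\rho_0|_1\le C$, $|\rho_0|^2\le CK$ and $\mathbb E[\rho_0\mid X]=0$. Moreover,*

$$
\mathbb E[\rho_{0j}\rho_{0k}\mid X]=K\mu_j\mathbf 1\{j=k\}+O(1),\qquad\text{so}\qquad\mathbb E[\langle\rho_0,v\rangle^2\mid X]\le C|v|^2.
$$

*(d) The matrix $\mathcal H(X)=\mathbb E[\Psi''(F)\mid X]$ equals $\operatorname{diag}\mu(X)+N(X)$, with $|N_{jk}|\le C/K$.*

*(e) If $\|\xi\|_\infty\le H$, then $\mathcal E_K(\xi)\ge c\|D\|^2$.*

*Proof.* The partial derivatives of $\psi$ of orders one to three are bounded on $[0,\infty)^K$, uniformly in $K$ and $O$. This is immediate from the table in Section 2.1, once we note that $\log\{z/\log(1+z)\}$ is analytic at zero. The chain rule gives

$$
\Psi'_j=e^{\xi_j}\,\partial_j\psi,\qquad\Psi''_{jk}=\mathbf 1\{j=k\}\Psi'_j+K^{-1}e^{\xi_j+\xi_k}\,\partial_{jk}\psi.
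$$

Between $F$ and $\xi$, each $\partial_j\psi$ changes by at most $C|e^\xi-e^F|_1\le C\operatorname{err}$. This proves (a).

The formula for $\Psi''$ gives the first part of (b). One more differentiation bounds $\Psi'''[u,v,w]$ by a constant times

$$
|uvw|_1+|uv|_1|w|_1+|uw|_1|v|_1+|vw|_1|u|_1+|u|_1|v|_1|w|_1,
$$

where products are coordinatewise. Cauchy–Schwarz gives the second part.

Optimality of $F$ gives $\mathbb E[\rho_0\mid X]=0$, that is, $\mathbb E[\Psi_j'(F)\mid X]=\mu_j$. Since $|\Psi'_j(F)|\le C$, parts (c) and (d) follow by expansion.

For (e), use the coordinates $\pi_j=z_j$, $\log(1+z_j)$, $z_j/(1+z_j)$ and $z_j/(1+\sum_kz_k)$ for the four losses respectively. Each loss is then $-\Delta\log\pi_J$ plus a convex function of $\pi$. For bounded $\xi$ we have $K\pi_j\in[c,C]$. By condition 1, the conditional risk is therefore strongly convex in $K\pi$, for the norm $|\cdot|$, on the segment from $\pi(F)$ to $\pi(\xi)$. Its gradient vanishes at $\pi(F)$, and $\xi$ is a Lipschitz function of $K\pi$ on this segment. This proves (e). □

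**Lemma 10** (Uniform deviations)**.** *Fix $j$ and a linear space $\mathcal L$ of bounded functions of $O$, of dimension at most $p$. Put $\gamma=(V+p\log n)/n$. With probability at least $1-3n^{-2}$, all $\xi_j\in\mathcal G$ and $w\in\mathcal L$ satisfy*

$$
P_n|D_j|^k\le2P|D_j|^k+CV/n\qquad(k=1,2),\tag{12}
$$

$$
|(P_n-P)wD_j|\le C\sup|w|\,\Big\{\sqrt{\gamma PD_j^2}+\gamma\Big\}.\tag{13}
$$

*Proof.* We use the standard symmetrisation argument (Pollard, 1984). Let $\gamma\ge(\log n)/n$. Let $\mathcal F$ be a uniformly bounded class that has, on any $2n$ points, an $L_1$ cover of radius $C\gamma$ and size $e^{Cn\gamma}$. We claim that, with probability at least $1-n^{-2}$,

$$
|(P_n-P)f|\le C\big(\sqrt{\gamma Pf^2}+\gamma\big)\qquad\text{for all }f\in\mathcal F.\tag{14}
$$

Take an independent copy $P_n'$ and put $\bar P=(P_n+P_n')/2$. Swap paired observations at random. Apply Hoeffding's inequality to each element of the cover and to its square. With probability at least $1-n^{-2}/2$, all $f\in\mathcal F$ then satisfy

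$$
|(P_n-P_n')f|+|(P_n-P_n')f^2|\le C\big(\sqrt{\gamma\bar Pf^2}+\gamma\big).
$$

In particular, $\bar Pf^2\le2P_n'f^2+C\gamma$.

Now let $f$ be chosen using the first sample. By the Chebyshev and Markov inequalities, with conditional probability at least $1/2$ we have both $|(P_n'-P)f|\le2\sqrt{Pf^2/n}$ and $P'_nf^2\le4Pf^2$. These bounds together imply (14) for that $f$. Hence (14) fails with probability at most $n^{-2}$.

Applying (14) to $|D_j|^k$ with $\gamma=V/n$ gives (12). The sup-norm unit ball of $\mathcal L$ has a $1/n$-net of size $(3n)^p$, so applying (14) to $wD_j$ gives (13). □

We also use Bernstein's inequality in the following form (Tropp, 2012). Let $S_i$ be independent centred $p_1\times p_2$ matrices of operator norm at most $R_0$. Suppose that $\sum_i\mathbb ES_iS_i^\top$ and $\sum_i\mathbb ES_i^\top S_i$ have norm at most $\nu$. Then

$$
\Pr\Big(\Big\|\sum_iS_i\Big\|_{\rm op}\ge t\Big)\le(p_1+p_2)\exp\Big\{-\frac{t^2}{2\nu+2R_0t/3}\Big\}.
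$$

## C PROOFS

### C.1 Proof of Proposition 1

Along the path $W_t=e^{tA}W$, the matrix $W_t^\top W_t$ is constant, and so is the penalty. The derivative of the prediction at $t=0$ is $AW\phi$. This equals $A\xi$ because $A\mathbf 1=0$. The derivative of the objective is therefore $-P_n\langle\rho(\xi),A\xi\rangle$, and it vanishes by stationarity. □

### C.2 Proof of Theorem 2

**Setup.** Put $\delta_n=\min(1,\sqrt{K/n})$, so that $n^{-1/2}=o(\delta_n)$. Let $u\perp\mathbf 1$ be a leading unit singular vector, and put $\theta(x)=\langle u,F(x)\rangle$. Then $|\theta|\le H$ and $P\theta^2=\sigma_1^2$. The vector $\sigma_1^2u$ is the projection of $P[\theta F]$ onto $\mathbf 1^\perp$, so $|u|_\infty\le C$. Define

$$
G=P_n[\theta\rho_0],\qquad G'=P_n[\langle\rho_0,u\rangle F].
$$

**Step 1: Measure the noise.** Lemma 9(c) gives $\mathbb EG_j^2\asymp K/n$. Since $\mathbb E\rho_{0j}^4\le CK^3$, we also have $\mathbb EG_j^4\le C(K^2/n^2+K^3/n^3)$. Hölder's inequality yields

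$$
\mathbb E|G_j|\ge(\mathbb EG_j^2)^{3/2}(\mathbb EG_j^4)^{-1/2}\ge c\delta_n.
$$

Changing one observation changes $|G|_1$ by at most $C/n$, so its variance is at most $C/n$. Hence $|G|_1\ge c\delta_n$ with probability tending to one. By Lemma 9(c), both $|G'|$ and $\langle\mathbf 1,G\rangle$ are $O_P(n^{-1/2})$.

**Step 2: Rotate towards the noise.** Let $\zeta$ be the projection of $\operatorname{sign}(G)$ onto $\mathbf 1^\perp$, and put $A=\zeta\otimes u-u\otimes\zeta$. Then $A$ is skew-symmetric, $A\mathbf 1=0$, and $|Av|_\infty\le C|v|_1$ for all $v$. With probability tending to one,

$$
P_n\langle\rho_0,AF\rangle=\langle\zeta,G-G'\rangle\ge|G|_1-O_P(n^{-1/2})\ge c\delta_n.
$$

For any $\xi$, Lemma 9(a) and the bound $|D|_1\le\operatorname{err}$ give

$$
|\langle\rho(\xi),A\xi\rangle-\langle\rho_0,AF\rangle|\le|\rho_0|_1|AD|_\infty+|\rho(\xi)-\rho_0|_1|A\xi|_\infty\le C(\operatorname{err}+\operatorname{err}^2).
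$$

By (3), every stationary fit therefore has $P_n(\operatorname{err}+\operatorname{err}^2)\ge c\delta_n$. Part 1 follows by Cauchy–Schwarz.

**Step 3: Pass to test loss.** For admissible fits, $\operatorname{err}+\operatorname{err}^2\le C|D|_1$, so $P_n|D|_1\ge c\delta_n$. By (12), the supremum of $(P_n|D_j|-2P|D_j|)_+$ over $\mathcal G$ has expectation at most $CV/n$. Averaging over $j$ gives

$$
2P|D|_1\ge c\delta_n-O_P(V/n),
$$

uniformly over these fits. Since $V/n=o(\delta_n)$, Lemma 9(e) proves part 2. □

### C.3 Proof of Proposition 3

**Setup.** Let $X$ be uniform on $[0,1]$ and independent of $T$. Take log-hazard $t$ and no early censoring. Then $F$ does not depend on $x$, each $F_j$ lies in $I_j$, and $\sigma_1^2\to1/12$.

Put $E_j=(n/K)P_n\rho_{0j}$ and $m=\lceil C_2\sqrt{(n/K)\log n}\,\rceil$, for a large constant $C_2$. By Bernstein's inequality, with probability tending to one, $\max_j|E_j|\le C\sqrt{(n/K)\log n}$ and every interval contains at least $m$ events.

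**Step 1: Perturb the encoder.** Choose a set $S_k$ of $m$ subjects with events in $I_k$. Let the scalar encoder $\phi$ equal $1+y_k$ at their covariates and $1$ elsewhere. Take $g=0$, $W=F$ and no penalty. Then $\xi=F$ almost everywhere, so $\mathcal E_K=0$. Stationarity is the system

$$
y_j=-\frac{E_j}m+\frac1{mK}\sum_{k\ge j}\sum_{i\in S_k}R_{ij}\big\{(1+y_k)e^{F_j(1+y_k)}-e^{F_j}\big\},\qquad j\le K.
$$

**Step 2: Solve the system.** For $|y|_\infty\le1$, the last term has absolute value at most $C_1K^{-1}\sum_{k\ge j}|y_k|$, where $C_1$ is absolute. On the box $|y_j|\le e^{-4C_1j/K}$, this is at most $\frac12e^{-4C_1j/K}$ for large $K$. Choose $C_2$ so that $|E_j|/m\le\frac12e^{-4C_1}$. The right-hand side then maps the box continuously into itself, and Brouwer's theorem gives a solution.

Each output is bounded by $2$ and is constant outside $Km$ points. The class of all such functions has capacity $O(Km\log n)=O(\sqrt{nK}\log^{3/2}n)$. □

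### C.4 Proof of Theorem 4

**Setup and roadmap.** We construct a random $A$ for which $AF$ is nearly the estimation error of the oracle maximum-likelihood fit. Identity (3) then forces every stationary fit to contain that error.

Put $L=\log n$, $\tau^2=KM/n$ and $\kappa=\sqrt{K/n}/\sigma$. Conditions (8) become

$$
M/K\to0,\qquad M\sqrt{KL^3/n}\to0,\qquad\kappa\sqrt L\,(L+V/K)\to0.\tag{15}
$$

Let $f=(f_1,\dots,f_M)^\top$ and $\mathcal I_j=P[\mu_jff^\top]$, so that $cI\preceq\mathcal I_j\preceq CI$. Let $\zeta^0\in\mathbb R^{K\times M}$ have $j$th row $\mathcal I_j^{-1}P_n[\rho_{0j}f]$.

For nonrandom $v\in\mathbb R^K$ and $y\in\mathbb R^M$, we have $\langle v,\zeta^0y\rangle=P_n\langle\rho_0,w\rangle$, where $w_j=v_j\,y^\top\mathcal I_j^{-1}f$. By Lemma 9(c) and (7), the summands are centred and satisfy

$$
\mathbb E\langle\rho_0,w\rangle^2\le C|v|^2\|y\|_2^2,\qquad|\langle\rho_0,w\rangle|\le C\sqrt M\,|v|_\infty\|y\|_2.\tag{16}
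$$

Let $\Pi$ project onto the span of $u_0=\mathbf 1,u_1,\dots,u_M$, and put $\zeta=(I-\Pi)\zeta^0$. Write $\zeta_m$ and $\zeta^0_m$ for columns. Define

$$
A=\sum_{m=1}^Ms_m^{-1}(\zeta_m\otimes u_m-u_m\otimes\zeta_m),\qquad Z=AF.
$$

Then $A$ is skew-symmetric and $A\mathbf 1=0$. By (6), $Z=Z^0-Z^1-Z^2$, where

$$
Z^0=\zeta^0f,\qquad Z^1=\Pi\zeta^0f,\qquad Z^2=\sum_ms_m^{-1}\langle\zeta_m^0,F_\perp\rangle u_m.
$$

**Step 1: Compute the noise in the direction $Z$.** We show that

$$
P_n\langle\rho_0,Z\rangle=\tau^2\{1+o_P(1)\},\qquad P\langle\mathcal HZ,Z\rangle=\tau^2\{1+o_P(1)\},\qquad\|Z\|=O_P(\tau).\tag{17}
$$

Let $U(O)$ be the $K\times M$ array with rows $\rho_{0j}\mathcal I_j^{-1/2}f$. Give such arrays $K^{-1}$ times the Frobenius inner product. By the definition of $\zeta^0$,

$$
Q:=|P_nU|^2=P_n\langle\rho_0,Z^0\rangle=P\langle\operatorname{diag}(\mu)Z^0,Z^0\rangle.
$$

Lemma 9(c) and (7) show that $U$ is centred, that $|U|^2\le CKM$, and that $\mathbb E|U|^2=KM\{1+O(1/K)\}$. They also show that its covariance operator is bounded. For independent copies $U_1,U_2$,

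$$
\operatorname{Var}Q\le\frac{\mathbb E|U|^4}{n^3}+\frac{2\,\mathbb E\langle U_1,U_2\rangle^2}{n^2}\le C\tau^4\Big(\frac1n+\frac1{KM}\Big).
$$

Hence $Q=\tau^2\{1+o_P(1)\}$ and $\|Z^0\|=O_P(\tau)$.

Apply (16) with $v=u_k$, with $v=F_\perp(x)$, and with $v$ equal to $K$ times a row of $N(x)$. These choices give, respectively,

$$
\mathbb E\|Z^1\|^2\le CM^2/n,\qquad\mathbb E\|Z^2\|^2\le CM^2/n,\qquad\mathbb E\|NZ^0\|^2\le CM/n.
$$

All three are $o(\tau^2)$. With Lemma 9(d), this proves the last two claims of (17).

For the first claim, write

$$
P_n\langle\rho_0,Z^1\rangle=\sum_{k=0}^M\sum_{m=1}^M\langle u_k,\zeta^0_m\rangle\,P_n[\langle\rho_0,u_k\rangle f_m],
$$

$$
P_n\langle\rho_0,Z^2\rangle=\sum_{m=1}^Ms_m^{-1}\big\langle\zeta^0_m,\,P_n[\langle\rho_0,u_m\rangle F_\perp]\big\rangle.
$$

In the first sum, each factor has second moment at most $C/n$. In the second, the two vectors have mean squared norms at most $CK/n$ and $CM\sigma^2/n$. By Cauchy–Schwarz, the sums have expected absolute values at most $CM^2/n$ and $CM\sqrt{KM}/n$. Both are $o(\tau^2)$, which completes (17).

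**Step 2: Show that the rotation is small.** We have $(\zeta y)_j=\langle v,\zeta^0y\rangle$ with $v=(I-\Pi)Ke_j$. This vector has $|v|^2\le K$ and $|v|_\infty\le K$. Since $KML\le n$ eventually, (16) and scalar Bernstein give

$$
|(\zeta y)_j|\le C\|y\|_2\sqrt{KL/n}
$$

with probability at least $1-n^{-3}$. Take a union bound over $j$, over the coordinate vectors $y$, and over the $K$ vectors $y=(u_{mk}/s_m)_{m\le M}$. With probability tending to one,

$$
\max_{j,m}|\zeta_{jm}|\le C\sqrt{KL/n},\qquad K\max_{j,k}|A_{jk}|\le C\kappa\sqrt{ML}.\tag{18}
$$

Next regard $\zeta^0$ as an operator from $\mathbb R^M$ to $(\mathbb R^K,|\cdot|)$. It is an average of independent centred operators of norm at most $C\sqrt{KM}$. Summing (16) over orthonormal bases bounds their two matrix variances by $CK$ and $CM$. Matrix Bernstein gives, with probability tending to one,

$$
\|\zeta^0\|_{\rm op}\le C\sqrt{KL/n},\qquad\text{and hence}\qquad\|A\|_{\rm op}\le C\kappa\sqrt L.\tag{19}
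$$

By (7) and (18), $\|\zeta f\|_\infty\le CM\sqrt{KL/n}$. By (7) and (19),

$$
\|Z^2\|_\infty\le\sqrt{BM}\,\sigma^{-1}\|\zeta^0\|_{\rm op}\sup_x|F_\perp(x)|\le CM\sqrt{KL/n}.
$$

Thus $Z=\zeta f-Z^2$ satisfies $\|Z\|_\infty\le CM\sqrt{KL/n}$. Since $Z=AF$, (18) also gives $\|Z\|_\infty\le C\kappa\sqrt{ML}$. Combining these two bounds with (15) yields

$$
\|Z\|_\infty\Big(L+\frac V{KM}\Big)=o(1).\tag{20}
$$

**Step 3: Expand the rotation identity.** Let $\xi$ be an admissible stationary fit. We may assume $\mathcal E_K(\xi)\le\tau^2$, since otherwise (9) already holds. Then $\|D\|\le C\tau$ by Lemma 9(e).

We use Lemma 10 with a union bound over $j\le K\le n$, so all bounds below are uniform over such fits. First, (12) gives

$$
P_n|D|^2\le C\tau^2\{1+V/(KM)\}.
$$

Put $\Xi=\Psi'(\xi)-\Psi'(F)$, so that $\rho(\xi)=\rho_0-\Xi$. Identity (3) reads

$$
P_n\langle\rho_0,Z\rangle=\underbrace{P_n\langle\Xi,Z\rangle}_{T_1}+\underbrace{P_n\langle\Xi,AD\rangle}_{T_2}+\underbrace{P_n\langle A\rho_0,D\rangle}_{T_3}.
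$$

By Lemma 9(b), (19) and (15), we have $|T_2|\le C\|A\|_{\rm op}P_n|D|^2=o(\tau^2)$.

For $T_3$, the function $(A\rho_0)_j$ lies in the nonrandom space spanned by $\rho_{01},\dots,\rho_{0K}$. It is bounded by $C\kappa\sqrt{ML}$, by (18) and $|\rho_0|_1\le C$. Its product with any function of $X$ has $P$-mean zero. Apply (13) with $\gamma_1=(KL+V)/n$ and average over $j$ to get

$$
|T_3|\le C\kappa\sqrt{ML}\,(\tau\sqrt{\gamma_1}+\gamma_1)\le C\kappa\sqrt L\,(L+V/K)\,\tau^2=o(\tau^2).
$$

For $T_1$, Lemma 9(b) gives

$$
\langle\Xi,Z\rangle=\langle\Psi''(F)Z,D\rangle+O(\|Z\|_\infty|D|^2).\tag{21}
$$

The function $(\Psi''(F)Z)_j$ is bounded by $C\|Z\|_\infty$. It is linear in $\zeta^0$, so it lies in a nonrandom space of dimension at most $KM$. Apply (13) with $\gamma_2=(KML+V)/n\ge\tau^2$, and then (20), to get

$$
|T_1-P\langle\mathcal HZ,D\rangle|\le C\|Z\|_\infty\gamma_2=o(\tau^2).
$$

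Combining the three bounds with (17) gives

$$
P\langle\mathcal HZ,D\rangle=\tau^2\{1+o_P(1)\}.\tag{22}
$$

**Step 4: Convert correlation into excess risk.** Since $F$ minimises the risk, $\mathcal E_K(\xi-Z)\ge0$. The derivative of $\mathcal E_K$ at $\xi$ in direction $Z$ is $P\langle\Xi,Z\rangle$. Expand $\mathcal E_K(\xi-Z)$ around $\xi$, using $\|Z\|_\infty=o(1)$, (21) and Lemma 9(b). This gives

$$
\mathcal E_K(\xi)\ge P\langle\mathcal HZ,D\rangle-\tfrac12P\langle\mathcal HZ,Z\rangle-C\|Z\|_\infty\big(\|D\|^2+\|Z\|^2\big).
$$

By (17), (20) and (22), the right-hand side equals $\frac12\tau^2\{1+o_P(1)\}$, uniformly over the fits considered. □

### C.5 Proof of Theorem 5

**Setup.** Choose a time window on which $\partial_tp_0$ stays within $\|v\|_{L_2}/2$ of some nonzero $v\in L_2(P)$. For $K\ge K_0$, the window contains at least $cK$ intervals. Put $\delta_n=c_0\min(1,\sqrt{K/n})$ for a small constant $c_0$.

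**Step 1: Coarse grids.** On the window, $\|\sqrt{p_0(t\mid\cdot)}-\sqrt{p_0(t'\mid\cdot)}\|_{L_2}\ge c|t-t'|$. Every density that is constant on intervals therefore has $h^2\ge cK^{-2}$. This proves the claim when $K\delta_n<1$.

**Step 2: Fine grids.** Otherwise put $k=\lfloor K\delta_n\rfloor$. For small $c_0$, the window contains at least $cK$ disjoint pairs $(j,j+k)$. With $p_j=\int_{I_j}p_0$, each pair satisfies

$$
P(\sqrt{p_j}-\sqrt{p_{j+k}})^2\asymp\delta_n^2/K\le c_0^2/n.
$$

Swapping the labels within any subset of the pairs generates a hypercube of label distributions. For small $c_0$, the $n$-sample laws of neighbouring vertices have total variation distance at most $1/2$.

The squared Hellinger error of the predicted label distribution is a sum over labels. Consider two neighbours that differ in one pair. By the triangle inequality, any prediction's errors on that pair under the two neighbours add to at least $c\delta_n^2/K$. Averaging over vertices and summing over pairs, as in Assouad's lemma, gives average risk at least $c\delta_n^2$.

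Label symmetry makes the risk equal at all vertices, including the truth. Finally, grouping times into labels can only reduce Hellinger distance. □

### C.6 Proof of Theorem 6

**Setup.** We first treat the general head $\xi(x)=\Lambda_0\alpha+\Lambda W\phi(x)$, where $\Lambda_0$ and $\Lambda$ are fixed $K\times K$ matrices. Collect $(\alpha,W)$ in a vector $\theta$. With $\mathcal K=\Lambda\Lambda^\top/K$, define

$$
\mathrm{df}_1(\Lambda)=\log\det(I+\mathcal K),\qquad\mathrm{df}_2(\Lambda)=K\max_j[\mathcal K(I+\mathcal K)^{-1}]_{jj},\qquad\mathrm{df}=\mathrm{df}_1+\mathrm{df}_2.
$$

We claim that, with probability at least $1-\delta$, all $\theta$ and $\phi\in\Phi$ satisfy

$$
h^2(\xi)\le P_n\{\ell(\xi)-\ell_0\}+\|\theta\|_2^2+\frac{\mathrm{df}(\Lambda_0)+d\,\mathrm{df}(\Lambda)+2\log(|\Phi|/\delta)}n.\tag{23}
$$

**Step 1: Perturb the head.** Add independent Gaussian noise with covariance $n^{-1}(I+\Lambda^\top\Lambda/K)^{-1}$ to each column of $W$. Do the same for $\alpha$, using $\Lambda_0$. Call the resulting parameter law $\mathsf Q$. Each output receives centred Gaussian noise of variance at most

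$$
v=\{\mathrm{df}_2(\Lambda_0)+d\,\mathrm{df}_2(\Lambda)\}/n.
$$

Let $\tilde\xi$ be the perturbed prediction minus $(v/2)\mathbf 1$. Then $\mathbb E_{\mathsf Q}\tilde\xi_j=\xi_j-v/2$ and $\mathbb E_{\mathsf Q}\tilde z_j\le z_j$.

Each of the two losses is a sum of two parts. One is concave and increasing in $z$. The other is concave in $\xi$ and is 1-Lipschitz for $|\cdot|_\infty$. Jensen's inequality therefore gives, for every $O$,

$$
\mathbb E_{\mathsf Q}\,\ell(\tilde\xi;O)\le\ell(\xi;O)+v/2.\tag{24}
$$

Integrating against $P_\xi$ gives $\mathbb E_{\mathsf Q}\operatorname{KL}(P_\xi\|P_{\tilde\xi})\le v/2$. Squared Hellinger distance is at most half the divergence, so the triangle inequality yields

$$
h^2(\xi)\le2\,\mathbb E_{\mathsf Q}h^2(\tilde\xi)+v/2.\tag{25}
$$

**Step 2: Change measure.** Let the prior $\mathsf P$ be $N(0,I/n)$ on $\theta$ and uniform on $\Phi$. For each fixed parameter value,

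$$
\mathbb E\exp\big[-\tfrac n2P_n\{\ell(\tilde\xi)-\ell_0\}\big]=\{1-h^2(\tilde\xi)\}^n\le e^{-nh^2(\tilde\xi)}.
$$

Multiply by $e^{nh^2(\tilde\xi)}$ and integrate over $\mathsf P$. Then apply Markov's inequality and the variational formula for relative entropy. With probability at least $1-\delta$, all $\mathsf Q$ satisfy

$$
n\,\mathbb E_{\mathsf Q}h^2(\tilde\xi)\le\tfrac n2\,\mathbb E_{\mathsf Q}P_n\{\ell(\tilde\xi)-\ell_0\}+\operatorname{KL}(\mathsf Q\|\mathsf P)+\log(1/\delta).
$$

The Gaussian formula for relative entropy gives

$$
2\operatorname{KL}(\mathsf Q\|\mathsf P)\le n\|\theta\|_2^2+\mathrm{df}_1(\Lambda_0)+d\,\mathrm{df}_1(\Lambda)+2\log|\Phi|.
$$

Together with (24) and (25), this proves (23).

**Step 3: Bound the dimension of the cumulative head.** Rescale the parameters in (4) so that $\Omega_{q_0,q}=\|\theta\|_2^2$. A feature whose cumulative coefficients are $y\in\mathbb R^K$ then has penalty

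$$
\langle y,\mathcal K^{-1}y\rangle=q^{-2}\{\mathcal D(y)+y_K^2\},\qquad\mathcal D(y)=K\sum_{l<K}(y_l-y_{l+1})^2.
$$

Cauchy–Schwarz gives $|y|^2\le2\mathcal D(y)+2y_K^2$. The penalty is thus at least $\{|y|^2+\mathcal D(y)\}/(3q^2)$.

The midpoint values of $\varphi_0,\dots,\varphi_{K-1}$ form an orthonormal basis that diagonalises $\mathcal D$. The eigenvalues are $4K^2\sin^2(\pi m/2K)\ge4m^2$. Hence

$$
\mathcal K\preceq\sum_{m<K}k_m\,\varphi_m\otimes\varphi_m,\qquad k_m=\frac{3q^2}{1+4m^2}.
$$

Both parts of $\mathrm{df}$ are monotone in $\mathcal K$, and $\varphi_m^2\le2$. Comparing sums with integrals gives

$$
\mathrm{df}(\Lambda)\le\sum_{m\ge0}\Big\{\log(1+k_m)+\frac{2k_m}{1+k_m}\Big\}\le\log(1+3q^2)+2+\sqrt3\,\pi q\le9q.
$$

Likewise $\mathrm{df}(\Lambda_0)\le9q_0$. Apply (23) with $\delta2^{-q_0-q}$ in place of $\delta$, and take a union bound over $(q_0,q)$. Since $9+2\log2<11$, this proves (10). □

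### C.7 Proof of Corollary 7

**Step 1: Construct a comparator.** Let $q\le K$, and take the Fejér mean $b^{(q)}=\sum_{m<q}(1-m/q)b_m\varphi_m$. It averages $b$ against a nonnegative kernel, so it preserves the bound on $|b^\top\phi_0|$. Since $s\le1$,

$$
\int\|b^{(q)}-b\|_2^2\le R^2q^{-2s},\qquad\int\|\partial_tb^{(q)}\|_2^2\le\pi^2R^2q^{2-2s}.
$$

Let $\bar b_j$ be its average over $I_j$. By the Poincaré inequality, averaging adds squared error at most $CK^{-2}q^{2-2s}\le Cq^{-2s}$. By Cauchy–Schwarz,

$$
K\sum_{j<K}\|\bar b_j-\bar b_{j+1}\|_2^2+\|\bar b_K\|_2^2\le C\int\big(\|b^{(q)}\|_2^2+\|\partial_tb^{(q)}\|_2^2\big)\le Cq^{2-2s}.
$$

Treat $a$ in the same way, with order $q_0\le K$. Put $\xi^*_j=\bar a_j+\bar b_j^\top\phi_0$, which is bounded by $H_0$.

For bounded predictors, the divergence between the uncensored laws is at most a constant times the squared $L_2$ distance. Censoring can only reduce it. Therefore

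$$
P\{\ell(\xi^*)-\ell_0\}+\Omega_{q_0,q}(\xi^*)\le C(q_0^{-2r}+q^{-2s}).\tag{26}
$$

**Step 2: Apply the risk bound.** Take $q_0=\lceil n^{1/(2r+1)}\rceil$ and $q=\lceil(n/d)^{1/(2s+1)}\rceil$. The objective at $\hat\xi$ is at most its value at $\xi^*$. Integrating the tail in (10) and using (26) proves (11).

**Step 3: Treat early stopping.** Use the coordinates in which $\Omega_{q_0,q}=\|\theta\|_2^2$. Run gradient flow on $L_n=P_n\ell$ from zero. Let $\theta^*$ be the parameter of $\xi^*$. Convexity gives

$$
\frac d{dt}\,\tfrac12\|\theta_t-\theta^*\|_2^2\le L_n(\theta^*)-L_n(\theta_t).
$$

Integrate up to $t=1/4$, using that $L_n(\theta_t)$ decreases. Then apply $\|\theta_t\|_2^2\le2\|\theta_t-\theta^*\|_2^2+2\|\theta^*\|_2^2$ to obtain

$$
L_n(\theta_{1/4})+\|\theta_{1/4}\|_2^2\le L_n(\theta^*)+4\|\theta^*\|_2^2.
$$

Step 2 now applies unchanged. □

**Remark (equal decay on the last row).** Suppose that the last row is decayed like the others, and that $\sup_t\|b(t)\|_2\le R$. Multiply $\bar b_j$ by $\min\{1,q(K-j)/K\}$, and treat $\bar a_j$ likewise with $q_0$. This sets the last row to zero and adds $C(q_0^{-1}+q^{-1})$ to (26). The bound (11) then holds with $r$ and $s$ capped at $1/2$, still uniformly over fine grids.

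### C.8 Proof of Corollary 8

**Setup.** Put

$$
K^*=\mathcal R_n^{-1/(2r)}=\max\{(n/d)^{1/(2r+1)},\ n^{\beta/(2r+\beta)}\}.
$$

Then $d,V\le K^*$. Moreover, $\min\{Kd/n,(K/n)^\beta\}\ge\mathcal R_n$ for $K\ge K^*$, with equality at $K^*$.

For the lower bound, take $X$ uniform on $\{\pm1\}^d$ and no early censoring. We may assume $\epsilon$ is small. All densities involved are bounded above and away from zero. Hence $h^2$, the divergence from the truth, and the squared $L_2$ error for $\eta_0$ are equivalent up to constants. The divergence is at least $\mathcal E_K$; for Nnet-survival this follows from data processing. Thus $h^2\ge c\,\mathcal E_K$.

**Step 1: Coarse grids.** If $K\le K^*$, take $a(t)=cK^{-r}\cos(2\pi Kt)$ and $b=0$. Every admissible fit has $h^2\ge cK^{-2r}\ge c\mathcal R_n$.

**Step 2: Construct active modes.** For $M=o(K)$ with $2M\le d$, let

$$
\eta_0(t,x)=2\sigma\sum_{m=1}^{2M}\varphi_m(t)x_m,\qquad\sigma=cM^{-s-1/2}.
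$$

For small $c$, this belongs to $\mathcal C(r,s)$, because $s>1/2$.

Solving for the conditional minimiser and using the mean value theorem gives $F_j(x)=\iota(\eta_0(t_{jx},x))$ for some $t_{jx}$ in the closure of $I_j$. For the log-hazard and PMF losses, $\iota$ is the identity. For the other two, $\iota(\eta)=\log\{K(\exp(e^\eta/K)-1)\}$. In all cases $\iota'=1+O(1/K)$, and the conditions of Appendix B hold.

Let $F^\circ(x)$ be the vector of midpoint values of $\eta_0(\cdot,x)$. Uniformly in $x$,

$$
|F(x)-\iota(0)\mathbf 1-F^\circ(x)|\le CK^{-1}\big\{\|\partial_t\eta_0(\cdot,x)\|_{L_2}+|F^\circ(x)|\big\}\le C\sigma M^{3/2}/K=o(\sigma\sqrt M).
$$

Restrict $u\mapsto\langle u,F(\cdot)\rangle$ to the span of the discrete cosines $\varphi_1,\dots,\varphi_{2M}$. This map is $2\sigma$ times an isometry, plus an error of Hilbert–Schmidt norm $o(\sigma\sqrt M)$. At least $M$ of its singular values therefore exceed $\sigma$.

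Use the leading $M$ singular pairs in (6). Then $\sum_mu_{mj}^2\le4M$, and

$$
\sigma^2\sum_mf_m(x)^2+|F_\perp(x)|^2\le|F(x)-\iota(0)\mathbf 1|^2\le CM\sigma^2.
$$

So (7) holds, and the truth has $M$ active modes at level $\sigma$.

**Step 3: Fine grids.** If $K^*<K\le n^{1-\epsilon}$, take

$$
M=\big\lceil n^{-\epsilon}\min\{d,(n/K)^{1/(2s+1)}\}\big\rceil.
$$

Then $M=o(K)$, $V\le K$, and $2M\le d$ for large $n$. Also,

$$
KM^2/n\le4(K/n)^{(2s-1)/(2s+1)},\qquad\sigma\ge cn^{\epsilon/2}\sqrt{K/n}.
$$

Thus (8) holds, and Theorem 4 gives $h^2\ge cKM/n\ge cn^{-\epsilon}\mathcal R_n$.

If $K>n^{1-\epsilon}$, take $M=1$. Theorem 2 then gives $h^2\ge cn^{-\epsilon}$.

**Step 4: Attain the rate.** Take $K=\lceil K^*\rceil$ and width $M=\min\{d,\lceil(n/K)^{1/(2s+1)}\rceil\}$. Use encoders $x\mapsto d^{-1/2}U^\top x$, where $U$ ranges over an $n^{-2}$-net, in operator norm, of the $d\times M$ matrices with orthonormal columns. This class has log-cardinality at most $CdM\log n$.

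Apply (23) with $\Lambda_0=\Lambda=n^2I$, for which $\mathrm{df}\le CK\log n$. The minimiser of $P_n\ell+\|\theta\|_2^2$ is a plain head trained with weight decay.

Use the comparator of Appendix C.7 with $q_0=K$. Take $q=M$ if $M<d$, and $q=K$ otherwise. Its effect vectors span at most $M$ dimensions. It can therefore be represented with uniform error $O(1/n)$ and $\|\theta\|_2^2=O(1/n)$. Hence

$$
\mathbb Eh^2\le C\Big\{K^{-2r}+M^{-2s}\,\mathbf 1\{M<d\}+\frac{M(K+d)\log n}n\Big\}\le C\mathcal R_n\log n.\qquad\square
$$
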